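# Minimax rules for the truncated binomial problem: a complete solution by radicals exists only up to sample size four

Claude

*Autonomous unpublished manuscript*

**Summary.** A binomial probability, known to lie in $[1-P,P]$, is estimated from $n$ trials under squared error loss. For $n\le4$ the minimax rule can be written with radicals for every $P$. For each $n\ge5$ we prove that there is an interval of values of $P$ on which it cannot. On that interval the minimax risk, and the minimax estimate at each $x\ne n/2$, are algebraic functions of $P$ of degree $2\lceil n/2\rceil$ with full symmetric Galois group.

## List of symbols

| Symbol | Meaning |
|---|---|
| $\Theta_0$ | truncated parameter space $[1-P,P]$ |
| $R(\theta,d)$ | risk of the rule $d$ |
| $d^*,\ R^*$ | minimax rule, minimax risk |
| $k$ | $\lceil n/2\rceil$ |
| $m,\ q$ | $2P-1,\ \ (1-P)/P$ |
| $M,\ \lambda,\ \kappa$ | $(1+q)^n,\ \ 2^{1-n},\ \ \lambda M$ |
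| $a_j,\ c_j$ | $q^j+q^{n-j},\ \ q^j-q^{n-j}$ |
| $b_j,\ S_j,\ \rho_j$ | $\binom nj,\ \ b_0+\dots+b_j,\ \ b_j/S_j$ |
| $\mathfrak S_N$ | symmetric group on $N$ letters |

## 1. Introduction

Let $X$ have the binomial distribution $B(n;\theta)$, where $\theta$ is known to belong to $\Theta_0=[1-P,P]$ with $\frac12<P<1$. This restriction occurs in Warner's randomized response design [15]. There $\theta=1-P+(2P-1)\pi$, where $\pi$ is the proportion of interest and $P$ is fixed by the randomizing device. Estimation of $\theta$ under squared error loss will be called the truncated binomial problem.

Without truncation, one formula gives the minimax rule for all sample sizes. It is the rule of Hodges and Lehmann [5],

$$d_H(x)=\frac{x+\sqrt n/2}{n+\sqrt n}.$$

For the truncated problem, Moors [11] obtained minimax rules for $n\le4$ and left the general solution open. Further solutions, partly numerical, are given by Moors [12] and by Marchand and MacGibbon [10]. The question studied here is how far the list of explicit solutions can be continued.

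It turns out that $n=4$ is the limit. For $n\le4$, equations of degree at most four suffice for every $P$. For every $n\ge5$ there is an interval $J_n$ of values of $P$ on which the minimax rule is determined by an equation of degree $2\lceil n/2\rceil$ whose Galois group is the full symmetric group. On $J_n$ the rule therefore cannot be written with radicals, exponentials, logarithms or indefinite integrals. Nor can it be obtained by solving a succession of equations of lower degree.

Some restriction on $P$ is unavoidable in such a statement. For $P$ close to $\frac12$ the prior on the two end points is least favorable (compare [10]), and the minimax rule is then rational in $P$. The interval $J_n$ lies where a third support point has just appeared. We do not estimate its length, and we make no claim about least favorable priors with more than three support points.

Galois theory has been used before to exclude explicit solutions of optimization problems. Bajaj [1] did so for the Fermat–Weber point. Okamura and Otobe [13] did so for the Cauchy maximum likelihood estimator with $n=5,6,7$. Duff [3] studies the smallest degree of auxiliary equations that such a problem requires. We know of no earlier result of this kind for the present problem. Its difficulty is that all $n$ must be treated at once, while the only free parameter is $P$.

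Section 2 collects preliminaries and derives the equation. Section 3 shows that this equation governs the minimax rule. That section is preparatory, and it follows the method of two- and three-point priors and sign changes that Casella and Strawderman [2] used for a bounded normal mean. The main work is in Sections 4 and 5. The first uses the arithmetic of partial sums of binomial coefficients, and the second follows the real roots as $P$ varies. Section 6 combines the two, and Section 7 works out the case $n=5$, $P=3/4$.

## 2. Preliminaries

### 2.1. General

Let $F$ be a polynomial in $t$ with distinct roots and with coefficients in $\mathbb Q(q)$. Its Galois group over $\mathbb C(q)$ consists of the permutations of the roots produced by analytic continuation in $q$. It is a normal subgroup of the Galois group over $\mathbb Q(q)$. We use three further known results.

**Theorem 2.1** (see Khovanskii [7]). An algebraic function whose Galois group over $\mathbb C(q)$ is not solvable is not representable by quadratures. That is, it cannot be built from constants and $q$ by arithmetic operations, radicals, exponentials, logarithms and indefinite integration.

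**Theorem 2.2** (Hilbert; see Lang [8], Chapter 9). The rational values of $q$ at which $F$ has the same Galois group over $\mathbb Q$ as it has over $\mathbb Q(q)$ are dense in $\mathbb R$.

**Theorem 2.3** (Sylvester and Schur; see Erdős [4]). If $n\ge2i\ge2$, then $\binom ni$ has a prime divisor larger than $i$.

Now let $\mathfrak o$ be $\mathbb Z$ or $\mathbb Z[\sqrt2]$. Let $\Lambda$ be the ring of series $f/N$, with $f\in\mathfrak o[[z]]$ and $N$ a positive integer. Call a series *special* if it equals $\gamma z^hu$, where $\gamma\ne0$ is a constant, $h\ge0$, and $u\in1+z\,\mathfrak o[[z]]$.

**Lemma 2.4.** Let $F\in\Lambda[t]$ be monic, and let $H$ be a monic factor of $F$ over the field of fractions of $\Lambda$. If $a\in\Lambda$ and $F(a)$ is special, then $H(a)$ is special.

*Proof.* Since $\mathfrak o$ is a principal ideal domain, $\mathfrak o[[z]]$ has unique factorization (Kaplansky [6], Theorem 72). So has its localization $\Lambda$. By Gauss's lemma, $H$ and $F/H$ lie in $\Lambda[t]$, so $H(a)$ divides $F(a)$ in $\Lambda$.

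Now $F(a)$ is a unit times a power of the prime $z$, so the same holds for $H(a)$. The primes of $\mathfrak o$ remain prime in $\mathfrak o[[z]]$. Hence every unit of $\Lambda$ is a constant times an element of $1+z\,\mathfrak o[[z]]$. ∎

### 2.2. Truncated binomial estimation

The following facts are standard (Wald [14]; Lehmann and Casella [9], Section 5.1). A least favorable prior exists, and it may be taken symmetric about $\frac12$. Its Bayes rule is the unique minimax rule $d^*$, and the prior is concentrated on the points of $\Theta_0$ where $R(\cdot,d^*)$ is maximal. Conversely, a Bayes rule is minimax if its prior is concentrated on the points of maximal risk. In particular $d^*$ is *invariant*: $d^*(n-x)=1-d^*(x)$.

For $t\ge0$, let $\tau_t$ be the prior with masses proportional to $\kappa/2,\ t,\ \kappa/2$ at $1-P,\ \frac12,\ P$. Given $X=n-j$, the posterior masses are proportional to $q^{n-j},\ t,\ q^j$. The Bayes rule $d_t$ is therefore the invariant rule with

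$$2d_t(n-j)-1=\frac{m\,c_j}{a_j+t},\qquad j=0,\dots,k-1.\tag{2.1}$$

The rule $d_0$ is called $d_{-\infty}$ in [11]. Unless stated otherwise, sums and products run over the indices $0,\dots,k-1$. Substitution of (2.1) in the risk function gives

$$4R(\tfrac12,d_t)=m^2\lambda\sum_j\frac{b_jc_j^2}{(a_j+t)^2},\qquad 4R(P,d_t)=m^2-\frac{m^2}{M}\sum_j\frac{b_jc_j^2(a_j+2t)}{(a_j+t)^2}.\tag{2.2}$$

Hence $R(P,d_t)-R(\frac12,d_t)=m^2\Psi(t)/(4M)$, with $\Psi$ as follows.

**Definition 2.5.**

$$\Psi(t)=M-\sum_j\frac{b_jc_j^2(\kappa+a_j+2t)}{(a_j+t)^2},\qquad F(t)=\frac{\Psi(t)}{M}\prod_j(t+a_j)^2.$$

Thus $F$ is a monic polynomial of degree $2k$ over $\mathbb Q(q)=\mathbb Q(P)$. We record that

$$F(-a_j)=-\frac{b_jc_j^2(\kappa-a_j)}{M}\prod_{i\ne j}(a_i-a_j)^2,\qquad a_i-a_j=(q^i-q^j)(1-q^{n-i-j}).\tag{2.3}$$

For $0<q<1$ the $a_j$ decrease strictly in $j$. Also $q^j\le a_j\le(1+q)q^j$, $\ c_j/a_j\ge m$, and $c_j^2=a_j^2-4q^n$.

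**Lemma 2.6.** Let $0<q<1$.

(i) If $\Psi(0)<0$, then $F$ has exactly one positive root, and this root is simple.

(ii) $\Psi(0)>0$ for $q$ close to 1.

(iii) $\Psi(0)<0$ if $n\ge5$ and $q\le1/16$.

*Proof.* For $t\ge0$ we have $\Psi'(t)=2(\kappa+t)\sum_jb_jc_j^2(a_j+t)^{-3}>0$, and $\Psi(t)\to M$ as $t\to\infty$. This proves (i). Statement (ii) holds because all $c_j$ vanish at $q=1$.

For (iii), write

$$\Psi(0)=\sum_{x=0}^n\binom nx\frac{2q^n}{q^x+q^{n-x}}-\kappa\sum_jb_j\Big(\frac{c_j}{a_j}\Big)^2.$$

The first sum is at most $2^nq^{n/2}\le2^{-n}$. Since $S_{k-1}\ge2^{n-2}$, the subtracted term is at least $m^2/2>1/3$. ∎

## 3. Minimax rules

Let $d$ be an invariant rule, and regard its risk as a polynomial on $[0,1]$. Put $y=2\theta-1$, $\ \delta_x=2d(x)-1$ and $v_x=2x/n-1$. The identity

$$(\delta-y)^2=\theta(1-\delta)^2+(1-\theta)(1+\delta)^2-4\theta(1-\theta)$$

shows that the risk has degree at most $n+1$. By invariance it is even in $y$. Taking expectations and differentiating gives $4R'(\theta,d)=E_\theta V_X$, where

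$$V_x=4(v_x-\delta_x)+(n-x)\big[(1+\delta_{x+1})^2-(1+\delta_x)^2\big]-x\big[(1-\delta_{x-1})^2-(1-\delta_x)^2\big].\tag{3.1}$$

**Lemma 3.1.** Suppose that the $V_x$ are not all zero, and that among the $V_x$ with $x>n/2$ no positive term precedes a negative one. If $R'$ has a zero $\theta_1\in(\frac12,1)$, then $R''(\frac12)<0$, while $R'<0$ on $(\frac12,\theta_1)$ and $R'>0$ on $(\theta_1,1)$. In particular, $R$ has no local maximum in $(\frac12,1)$.

*Proof.* Since $V_{n-x}=-V_x$, the sequence $V_0,\dots,V_n$ has at most three sign changes. Apply Descartes' rule in the variable $\theta/(1-\theta)$. It shows that $R'$ has at most three zeros in $(0,1)$, counted with multiplicity.

These zeros must be $1-\theta_1,\ \frac12,\ \theta_1$. So they are simple, and there are exactly three sign changes. The last nonzero $V_x$ is then positive, whence $R'>0$ just below 1. ∎

**Lemma 3.2.** For the rule $d_0$ and any $P$, the ratio $V_x/v_x$ is strictly increasing in $x>n/2$.

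*Proof.* Write $m=\tanh\alpha$. By (2.1), $\delta_x=m\tanh(n\alpha v_x)$. Drop the index $x$ and put

$$\sigma=1+m^2,\qquad e=(1-m^2)^2,\qquad p=m^2-\delta^2,\qquad U=\sigma^2-4\delta^2=e+4p.$$

The addition formula for $\tanh$ gives $\delta_{x\pm1}=\delta\pm2p/(\sigma\pm2\delta)$. The two square brackets in (3.1) therefore equal $4p\,g(\delta)$ and $4p\,g(-\delta)$, where

$$g(\delta)=\frac14+\frac1{\sigma+2\delta}-\frac{e}{4(\sigma+2\delta)^2}.$$

Separating the even and odd parts of $g$, we find

$$\frac{V}{4v}=1-\frac\delta v-n\left[\frac p4+\frac pU\Big(\sigma+\frac e4-\frac{e\sigma^2}{2U}\Big)+\frac\delta v\cdot\frac pU\Big(2-\frac{e\sigma}U\Big)\right].$$

For $v>0$ the quantities $\delta/v$, $p$, $U$ and $p/U$ are positive and strictly decreasing. Since $e\le U$ and $\sigma<2$, the two factors in round brackets are also positive and decreasing. ∎

**Lemma 3.3.** Let $n\le4$. For every $P$, the minimax rule is $d_H$, or $d_0$, or $d_t$ with $t$ a positive root of $F$.

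*Proof.* The risk of $d^*$ is a polynomial of degree at most two in $y^2$. If it is constant, then $d^*$ is a Bayes rule with constant risk on $[0,1]$. It then equals $d_H$, the unique minimax rule of the untruncated problem.

Otherwise the maximum over $0\le y^2\le m^2$ is attained either at a single interior point or only at end points. In the first case $d^*$ is the rule $d_0$ for a smaller value of $P$, and its nonconstant risk has a local maximum in $(\frac12,1)$. Lemmas 3.1 and 3.2 exclude this.

So the symmetric least favorable prior is carried by $\{1-P,\frac12,P\}$. It is not degenerate at $\frac12$, because $R^*>0$. Hence it is some $\tau_t$. If $t>0$, the risks at $\frac12$ and $P$ are equal, so $F(t)=0$. ∎

**Lemma 3.4.** Let $n\ge5$. There is a nonempty open interval $J_n\subset(\frac12,1)$ such that for $P\in J_n$ the minimax rule is $d_t$, with $t$ the positive root of $F$.

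*Proof.* Let $P_n$ be the infimum of those $P$ for which $\Psi(0)<0$. By Lemma 2.6, $\frac12<P_n<1$. As $\Psi(0)$ is rational in $P$, it vanishes at $P_n$ and is negative on an interval immediately to the right. The positive root $t(P)$ exists on that interval. Since $\Psi'(0)>0$, it extends continuously by $t(P_n)=0$.

The rule $d_{t(P)}$ has equal risks at $\frac12$ and $P$. Hence

$$R(\theta,d_{t(P)})-R(\tfrac12,d_{t(P)})=y^2(y^2-m^2)\,Q_P(y^2),$$

where the coefficients of the polynomial $Q_P$ are continuous in $P$.

At $P=P_n$, Rolle's theorem gives a zero of $R'$ in $(\frac12,P_n)$. By Lemma 3.2, Lemma 3.1 applies. It yields $R''(\frac12)<0$, $\ R'(P_n)>0$, and $R<R(\frac12)$ on $(\frac12,P_n)$. Thus $Q_{P_n}>0$ on the closed interval $[0,m^2]$.

This positivity persists for slightly larger $P$. The risk is then maximal on the support of $\tau_{t(P)}$, so $d_{t(P)}$ is minimax. ∎

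## 4. Expansion of the roots

In this section and the next, $n\ge5$. The Galois group of $F$ can be studied at any values of $q$, whether or not $d_t$ is minimax there. We work near $q=0$.

**Lemma 4.1.** The roots of $F$ are $2k$ distinct convergent power series in $q$. Two of them are

$$t_\pm=\pm\sqrt\lambda+O(q),$$

and these have real coefficients. The others form pairs with complex conjugate coefficients,

$$t_{j\pm}=-a_j+c_j\,\xi_{j\pm}(q),\qquad \xi_{j\pm}(0)=\pm\sqrt{-b_j/S_{j-1}},\qquad j=1,\dots,k-1.$$

For $j\ge2$,

$$\xi_{j+}\xi_{j-}=\frac{b_j}{S_{j-1}}\big(1-2\rho_{j-1}q+O(q^2)\big).\tag{4.1}$$

*Proof.* At $q=0$ we have $\Psi=(t^2-\lambda)/(1+t)^2$. The implicit function theorem gives $t_\pm$.

Fix $j\ge1$ and substitute $t=-a_j+c_j\xi$, so that $t=(\xi-1)q^j+O(q^{j+1})$. Then $\Psi$ is analytic in $(q,\xi)$ near every point $(0,\xi)$ with $\xi\ne0,1$. The terms of the sum defining $\Psi$ behave as follows.

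- A term with index $i>j$ is $O(q^2)$.
- The term with index $j$ is $b_j\kappa/\xi^2+O(q^j)$.
- For $i<j$ we have $n-2i\ge3$, so $c_i/a_i=1+O(q^3)$. Also $t/a_i=O(q^{j-i})$. The term is therefore $b_i\big(\kappa+a_i-2\kappa t/a_i\big)+O(q^2)$.

Since $\sum_{i<j}b_ia_i=M+O(q^j)$, we obtain

$$-\Psi/\kappa=S_{j-1}+\frac{b_j}{\xi^2}-2b_{j-1}(\xi-1)q+O(q^2)+O(q^j).$$

The implicit function theorem gives $\xi_{j\pm}$. For $j\ge2$ it also gives

$$\xi_{j\pm}=\xi_{j\pm}(0)\big[1+\rho_{j-1}(\xi_{j\pm}(0)-1)q+O(q^2)\big],$$

and (4.1) follows. The $2k$ series found have distinct leading terms, so they are all the roots. ∎

The fraction $\rho_{j-1}$ in (4.1) will prevent a factor of $F$ from separating the pair $j$ from the pair $j-1$. Two auxiliary facts are needed.

**Lemma 4.2.** For $1\le i\le k-2$, the number $4\rho_i$ is not an integer.

*Proof.* For $i=1$ this is clear from $\rho_1=n/(n+1)$ and $n\ge5$.

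Let $i\ge2$, and let $\ell>i$ be a prime divisor of $b_i$ (Theorem 2.3). Then $n\equiv r\pmod\ell$ for some $r$ with $0\le r<i$. Hence

$$S_i\equiv\sum_{h\le i}\binom rh=2^r\not\equiv0\pmod\ell.$$

So the odd prime $\ell$ divides the reduced numerator of $\rho_i$. As $0<\rho_i<1$, integrality of $4\rho_i$ would force $\rho_i=3/4$, $\ell=3$ and $i=2$. This means $n^2-7n-6=0$, which has no integer solution. ∎

For $\mu=\pm2^{(n-1)/2}$ and $Y=\mu t$, define

$$\Phi=(Y+\mu a_0)^2\,\Psi=M(Y+\mu a_0)^2-\sum_jb_jc_j^2\,(M+\mu^2a_j+2\mu Y)\Big(\frac{Y+\mu a_0}{Y+\mu a_j}\Big)^2.\tag{4.2}$$

Note that 4 divides $\mu$ in $\mathbb Z[\sqrt2]$.

**Lemma 4.3.** With $\mathfrak o=\mathbb Z[\sqrt2]$ and $z=q/2$, the roots $t_\pm$ belong to $\Lambda$.

*Proof.* Put $q=2z$ and $Y=1+2\omega$ in (4.2). For $j\ge1$, the series $Y+\mu a_j$ is a unit of $\mathfrak o[[z,\omega]]$. Hence $\Phi\in\mathfrak o[[z,\omega]]$.

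Modulo 4 we have $\mu\equiv0$, $\ Y^2\equiv1$, $\ c_0^2\equiv1$, and $c_j^2\equiv0$ for $j\ge1$. So $\Phi\equiv M-M=0$, and $\Phi/4\in\mathfrak o[[z,\omega]]$.

At $z=0$ we have $\Phi/4=\omega+\omega^2$. The formal implicit function theorem gives a solution $\omega\in z\,\mathfrak o[[z]]$ of $\Phi=0$. Then $(1+2\omega)/\mu$ is a root of $F$ with constant term $1/\mu$. It is $t_+$ or $t_-$ according to the sign of $\mu$. ∎

**Lemma 4.4.** The polynomial $F_1=F/\big((t-t_+)(t-t_-)\big)$ is irreducible over $\mathbb Q(q,t_+,t_-)$.

*Proof.* Suppose it is reducible. Then it has a monic factor $H$ of positive degree of which $t_{1+}$ is not a root. The coefficients of $H$ are real Laurent series in $q$, so its roots consist of complete pairs $t_{i\pm}$. Let $j$ be the smallest index that occurs. Then $2\le j\le k-1$.

The value $H(-a_j)$ is the product of $(t_{i+}+a_j)(t_{i-}+a_j)$ over the indices that occur. For $i=j$ this factor is $c_j^2\,\xi_{j+}\xi_{j-}$. For $i>j$ it is $a_j^2\big(1-2q^{i-j}+O(q^2)\big)$. By (4.1),

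$$H(-a_j)=\gamma q^h\big(1+(N-2\rho_{j-1})q+O(q^2)\big)\tag{4.3}$$

for a constant $\gamma\ne0$ and integers $h$ and $N$.

Take $\mathfrak o=\mathbb Z[\sqrt2]$ and $z=q/2$. Then $F\in\Lambda[t]$, and by Lemma 4.3 the coefficients of $H$ lie in the field of fractions of $\Lambda$. Since $j\ge1$,

$$\kappa-a_j=\lambda(M-2^{n-1}a_j)\in\lambda\,(1+q\,\mathbb Z[q]).$$

So (2.3) shows that $F(-a_j)$ is special. By Lemma 2.4, $H(-a_j)$ is special too. The coefficient of $z$ in the bracket of (4.3) is $2N-4\rho_{j-1}$, and it must lie in $\mathfrak o\cap\mathbb Q=\mathbb Z$. This contradicts Lemma 4.2. ∎

**Lemma 4.5.** The root $t_+$ does not belong to $\mathbb Q(q)$.

*Proof.* For even $n$ its constant term is irrational.

Let $n$ be odd and suppose $t_+\in\mathbb Q(q)$. Apply Lemma 2.4 with $\mathfrak o=\mathbb Z$, $z=q$, $H=t-t_+$ and $a=-a_1$. It shows that $t_++a_1$ is special. With $\mu=2^{(n-1)/2}$, the series

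$$Y=\mu t_+=1+y_1q+y_2q^2+\cdots$$

therefore has integer coefficients. Reducing $\Phi=0$ modulo 4 and cancelling the unit $M$ gives

$$Y^2\equiv\sum_jb_jc_j^2=1+nq^2+\cdots\pmod4.$$

Thus $2y_1\equiv0$ and $y_1^2+2y_2\equiv n\pmod 4$. The first congruence makes $y_1$ even. The second then makes $n$ even, a contradiction. ∎

## 5. Branch points

We now let $q$ run through a small real interval. Let $q_1$ be the smallest positive solution of $M(1-\kappa)=1$. It exists because $\lambda\le1/16$, so that $M-\lambda M^2$ is less than 1 at $M=1$ and greater than 1 at $M=1.072$.

On $I=(0,q_1]$ we have $nq\le M-1\le\kappa M$. Consequently

$$M<1.072,\quad \kappa<0.067,\quad n\kappa<0.335,\quad nq<0.072,\quad \sqrt q<0.12,\quad a_1<\kappa/4.\tag{5.1}$$

For $q\in I$ define

$$w_j=\frac{b_jc_j^2}{\kappa-a_j},\qquad K(q)=1+\frac1M\sum_jw_j,\qquad Z(t)=\sum_j\frac{w_j}{(t+a_j)^2}.$$

Here $w_0<0$, and $w_j>0$ for $j\ge1$. From

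$$(\kappa+a_j+2t)(a_j-\kappa)=(t+a_j)^2-(t+\kappa)^2\tag{5.2}$$

it follows that

$$\Psi(t)=MK(q)-(t+\kappa)^2Z(t).\tag{5.3}$$

At the end point $q_1$ we have

$$-w_0=\frac{c_0^2}{a_0-\kappa}<\frac1{1-\kappa}=M.\tag{5.4}$$

**Lemma 5.1.** $K'>0$ on $I$, and $K$ has exactly one zero $q_0\in I$.

*Proof.* We have $w_j/M=b_j(c_j/M)^2/(\lambda-a_j/M)$.

Let $j\ge1$. Since $nq<1$, the function $a_j/M$ is increasing. The logarithmic derivative of $c_j/M$, multiplied by $q$, is at least $1-q/(1-q)-nq>0$. So $w_j/M$ has a positive derivative.

For $j=0$, write $-w_0/M=(A^2-D)/(A-\lambda)$, where $A=a_0/M$ decreases in $q$ and $D=4q^n/M^2$ increases. Since $A>2\lambda$, this expression is increasing in $A$ and decreasing in $D$. So $w_0/M$ is increasing as well.

Finally $K(0+)=1-1/(1-\lambda)<0$, while $K(q_1)>0$ by (5.4). ∎

**Lemma 5.2.** The root $t_-$ does not belong to $\mathbb Q(q,t_+)$.

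*Proof.* By Lemma 2.6, $t_+$ continues analytically along $I$ as the positive root. Suppose $t_-\in\mathbb Q(q,t_+)$. Then $t_-$ continues along $I$ as a real meromorphic function. It has no poles, because it is a root of the monic polynomial $F$.

For small $q$, $t_-$ lies in $(-a_0,-\kappa)$. It cannot reach $-a_0$, by (2.3). If it reached $-\kappa$, then (5.3) would make $K$ vanish there to at least second order, contrary to Lemma 5.1. So at $q=q_1$ the function $\Psi$ has a zero in $(-a_0,-\kappa)$.

On that interval, however, $\kappa+a_j+2t<0$ for $j\ge1$. Applying (5.2) to the term $j=0$, and then (5.4), we get

$$\Psi(t)\ge M-\frac{c_0^2}{a_0-\kappa}>0.$$

This is a contradiction. ∎

**Lemma 5.3.** Analytic continuation around $q_0$ interchanges two roots of $F$ and fixes all the others.

*Proof.* We show that at $q=q_0$ the function $Z$ has $2k-2$ distinct zeros, none of them equal to $-\kappa$. By (5.3), $F$ then has the double root $-\kappa$ and $2k-2$ simple roots. Near the double root the equation reads $(t+\kappa)^2=MK(q)/Z(t)$. Since $K$ has a simple zero at $q_0$, the lemma will follow.

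*The zeros of $Z$.* Put $r_j=q^{j-1/2}$ for $j=2,\dots,k$. Then $r_{j+1}<a_j<r_j$ for $2\le j\le k-1$. The following estimates use (5.1).

(a) Let $1\le i<j$ and $|t|\le r_j$. Then $|t/a_i|<0.12$, so $\operatorname{Re}\,(1+t/a_i)^{-2}>0.77$. Also $\kappa w_i/a_i^2\ge m^2b_i>0.94\,b_i$. Hence

$$\operatorname{Re}\frac{\kappa w_i}{(t+a_i)^2}>0.7\,b_i.$$

(b) For $|t|\le r_2$,

$$\frac{\kappa|w_0|}{|t+a_0|^2}\le\frac{\kappa}{(1-\kappa)(1-r_2)^2}<0.08.$$

(c) Let $i\ge j$ and $|t|=r_j$. Then $|t+a_i|>0.87\,r_j$, $\ \kappa w_i\le\frac43b_iq^{2i}$, and $b_i\le n^{i-j+1}b_{j-1}$. Hence

$$\sum_{i\ge j}\frac{\kappa w_i}{|t+a_i|^2}\le\frac{2nq}{1-nq^2}\,b_{j-1}<0.15\,b_{j-1}.$$

Together these give $\operatorname{Re}Z>0$ on each circle $|t|=r_j$. For $2\le j\le k-1$, the annulus $r_{j+1}<|t|<r_j$ contains exactly one pole of $Z$, which is double. By the argument principle it contains two zeros.

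By (a), (b) and the signs of the $w_i$, $Z$ has no real zero with $|t|\le r_2$. So the two zeros in each annulus are nonreal conjugates, and hence distinct. This accounts for $2k-4$ zeros.

There are also two real zeros. One is the positive root of $F$. The other lies in $(-a_0,-a_1)$, where $Z$ runs from $-\infty$ to $+\infty$.

*The value $Z(-\kappa)$.* Suppose $Z(-\kappa)=0$, and put $W=\sum_{j\ge1}w_j$. Then

$$\frac W{\kappa^2}\le\sum_{j\ge1}\frac{w_j}{(\kappa-a_j)^2}=\frac{|w_0|}{(a_0-\kappa)^2}\le\frac1{(1-\kappa)^3}<1.24.\tag{5.5}$$

Since $W\ge w_1\ge nq^2(1-q^3)^2/\kappa$, we get $(nq)^2<1.25\,n\kappa^3<0.42\,\kappa^2$. Hence $M-1\le nqM<0.7\kappa$.

Further, $c_0^2=a_0^2-4q^n\ge a_0^2-\kappa^2$, so $-w_0\ge1+\kappa$. As $K(q_0)=0$, it follows that

$$W=-w_0-M>0.3\kappa.$$

But (5.5) gives $W<1.24\kappa^2<0.09\kappa$. So $Z(-\kappa)\ne0$. ∎

## 6. Solvability by radicals

**Theorem 6.1.** For every $n\ge5$, the Galois group of $F$ is $\mathfrak S_{2k}$, both over $\mathbb Q(P)$ and over $\mathbb C(P)$.

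*Proof.* Let $G$ be the group over $\mathbb Q(q)$. By Lemma 4.4, the elements fixing both $t_+$ and $t_-$ permute the other $2k-2$ roots transitively. By Lemma 5.2, some element fixes $t_+$ and moves $t_-$. So the stabilizer of $t_+$ is transitive on the remaining roots. By Lemma 4.5, some element moves $t_+$. Hence $G$ is doubly transitive.

The group over $\mathbb C(q)$ is normal in $G$, and it contains a transposition by Lemma 5.3. It therefore contains all transpositions. ∎

**Theorem 6.2.** Consider the truncated binomial problem with sample size $n$.

(i) If $n\le4$, then for every $P$ the minimax estimates and the minimax risk are expressible by radicals over $\mathbb Q(P)$.

(ii) Let $n\ge5$, and let $J_n$ be the interval of Lemma 3.4. On $J_n$, the minimax risk $R^*$ and each estimate $d^*(x)$ with $x\ne n/2$ are algebraic functions of $P$ of degree $2k=2\lceil n/2\rceil$. Each has Galois group $\mathfrak S_{2k}$ over $\mathbb C(P)$.

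(iii) None of the functions in (ii) is representable by quadratures on an open subinterval of $J_n$. Nor can it be obtained there from $\mathbb C(P)$ by successively adjoining radicals and roots of polynomials of degree less than $2k$.

(iv) Let $n\ge5$. For a set of rational $P$ that is dense in $J_n$, each number $d^*(x)$ with $x\ne n/2$ has degree $2k$ over $\mathbb Q$ and is not expressible by radicals.

*Proof.* Statement (i) follows from Lemma 3.3, because $F$ has degree at most four when $n\le 4$.

(ii) On $J_n$ we have $d^*=d_t$, where $t$ is a root of $F$. By (2.1), each $d^*(x)$ with $x\ne n/2$ generates the same field as $t$.

By (2.2), $R^*=R(\frac12,d_t)$ lies in $\mathbb C(q,t)$. Since $\mathfrak S_{2k-1}$ is a maximal subgroup of $\mathfrak S_{2k}$, either $R^*$ generates this field or $R^*\in\mathbb C(q)$. In the second case the expression (2.2) for $R(\frac12,d_t)$ would be the same for all roots $t$. But for $t=t_\pm$ its values at $q=0$ are $\lambda/\big(4(1\pm\sqrt\lambda)^2\big)$, and these differ. Theorem 6.1 now gives (ii).

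(iii) Since $2k\ge6$, the group $\mathfrak S_{2k}$ is not solvable, and Theorem 2.1 gives the first assertion.

For the second, consider the normal closure of a tower of the stated kind. Each composition factor of its Galois group is cyclic or is a quotient of a subgroup of $\mathfrak S_{2k-1}$. The alternating group on $2k$ letters is simple and non-abelian, and its order exceeds $(2k-1)!$. So it cannot be such a factor, and $\mathfrak S_{2k}$ cannot be a quotient of that Galois group.

(iv) Apply Theorem 2.2 to $F$, and use (2.1). ∎

In Warner's model the minimax estimate of $\pi$ is $(d^*(x)-1+P)/(2P-1)$, and the minimax risk is $R^*/(2P-1)^2$. Theorem 6.2 therefore holds for these quantities too.

## 7. Numerical results

Theorem 6.2 does not name a particular value of $P$. The following example shows that the obstruction occurs for an ordinary design, at the first possible sample size.

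**Example 7.1.** Let $n=5$ and $P=3/4$, so that $q=1/3$. With $s=243t/4$, the equation $\Psi=0$ becomes

$$1024=\frac{14641(2s+77)}{(s+61)^2}+\frac{7605(2s+37)}{(s+21)^2}+\frac{810(2s+25)}{(s+9)^2}.$$

Equivalently $f(s)=0$, where

$$f(s)=32s^6+4383s^5+219802s^4+4557399s^3+36401400s^2+22408488s-693800964.$$

The positive root is $s=3.3703\ldots$. Table 7.1 gives the corresponding rule and the quantities (3.1).

**Table 7.1.** The rule $d_t$ for $n=5$, $P=3/4$.

| $x$ | $d_t(x)$ | value | $V_x$ |
|---|---|---|---|
| 3 | $\frac12+\frac{9}{8(s+9)}$ | 0.5909 | −0.98 |
| 4 | $\frac12+\frac{39}{8(s+21)}$ | 0.7000 | −0.24 |
| 5 | $\frac12+\frac{121}{8(s+61)}$ | 0.7350 | 1.73 |

By the signs in the last column and Lemma 3.1, the risk has no local maximum in $(\frac12,1)$. Its maximum on $\Theta_0$ is therefore its common value at $\frac14$, $\frac12$ and $\frac34$. So this rule is minimax, with risk $0.0211$.

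Modulo 19, $f$ has no root. Modulo 7 and 29 it has the following factorizations into irreducible polynomials:

$$f\equiv4(s+2)(s^2+3s+6)(s^3+4s^2+3)\pmod7,$$

$$f\equiv3(s-4)(s^5+15s^4+25s^3+10s^2+8s+27)\pmod{29}.$$

The primes 19 and 29 show that $f$ is irreducible over $\mathbb Q$. By Dedekind's theorem, its Galois group contains a 5-cycle, so it is doubly transitive. It also contains an element of cycle type $(1,2,3)$, whose cube is a transposition. The group is thus $\mathfrak S_6$. Hence, for five respondents and $P=3/4$, none of the six minimax estimates can be expressed by radicals.
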